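# Learning $k$-Sparse Parities at the Statistical Query Limit with Plain Stochastic Gradient Descent on ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse parity is a standard test of whether gradient training can find hidden features. For $k\ge3$, the known training guarantee at the Statistical Query (SQ) rate changes both the optimizer and the activation. We prove that neither change is needed. For every fixed $k\ge3$, plain stochastic gradient descent (SGD) on a two-layer ReLU network learns noisy $k$-sparse parity on the $d$-dimensional hypercube from $O(d^{k-1})$ examples. It uses one example per step, trains all parameters with one constant step size, and starts from Gaussian weights with a small first layer. The loss may be logistic, hinge or squared. Width $O(k^4)$ suffices, and the trained network is correct on all $2^d$ inputs. The total cost $O(d^k)$ matches the SQ lower bound with no logarithmic factor. With $O(d^{k-1}\log d)$ examples, the population loss comes arbitrarily close to the Bayes risk. The proof computes high-order Fourier coefficients of a neuron's activation pattern along the trajectory. Its key step shows that the noise of SGD keeps the weights from acquiring arithmetic structure.

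## 1 Introduction

In the $k$-sparse parity problem, the label of a uniformly random string of $d$ signs is the product of $k$ unknown coordinates. A logarithmic number of examples determines these coordinates, but a partly correct guess has no correlation with the label. As a result, SQ algorithms of constant tolerance need $\Omega(d^k)$ queries (Kearns, 1998; Barak et al., 2022). This gap has made the problem a benchmark for feature learning in neural networks.

Barak et al. (2022) observed that ordinary SGD solves the problem, even with batch size one and Gaussian initialization. Their theorem for ReLU networks needs sign initialization, batches of about $d^k$ examples and $\tilde O(d^{k+1})$ examples in total. They left Gaussian initialization and small batches open, and identified the obstacle as lower bounds on Fourier coefficients of halfspaces other than majority. Abbe et al. (2023) conjectured that online SGD from a rotation-invariant initialization learns $k$-parity in $\tilde O(d^{k-1})$ steps. For $k=2$, Glasgow (2024) obtained this sample complexity with minibatch SGD on a ReLU network.

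For general $k$, Kou et al. (2024) reached $\tilde O(d^{k-1})$ examples. Counting each coordinate of each stochastic gradient as one query, this matches the SQ bound up to logarithms. Their method uses thresholded sign SGD, the activation $z^k$, the correlation loss, sign initialization and batches of size $\tilde O(d^{k-1})$. They name two limitations: the optimizer depends on the coordinate system, and the analysis does not cover ReLU. The question behind this line of work has therefore remained open for every $k\ge3$:

> *Does unmodified SGD on a ReLU network learn $k$-sparse parity at the statistical query limit?*

We show that it does, provided that the first layer is initialized at a small scale.

### 1.1 Our Contributions

**Theorem 1.1 (Informal).** *Fix $k\ge3$ and a label noise rate below $1/2$. On a two-layer ReLU network of width $O(k^4)$ with Gaussian initialization and a small first layer, single-example SGD with a constant step size computes the parity on every input after $O(d^{k-1})$ steps. With a larger constant width and a small second layer, it comes within $\epsilon$ of the Bayes risk in $O(d^{k-1}\log d)$ steps.*

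This removes both limitations named by Kou et al. (2024). It also removes the logarithmic factors from their sample complexity and lowers their width from $2^{\Theta(k)}$ to a polynomial in $k$. The proof determines the direction that each neuron learns and the growth of the margin. It also supplies, for Gaussian initialization, the Fourier estimates that Barak et al. (2022) asked for.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. Scalar functions act on vectors coordinatewise. The positive constants $c,C$ may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. The notation $\tilde O$ hides powers of $\log d$.

## 2 Related Work

**XOR Problem.** For $k=2$, margin arguments give $O(d)$ examples with infinite or exponential width (Wei et al., 2019; Telgarsky, 2023). Glasgow (2024) obtained $\tilde O(d)$ examples with polylogarithmic width and standard training. From that work we take the division of training into a phase in which neurons barely interact and a phase in which both layers amplify the learned features. Braun and Imaizumi (2026) and LaBonte and Muthukumar (2026) study zero-margin and spurious-feature versions of XOR.

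**$k$-parity Problem.** Table 1 lists the closest results. Edelman et al. (2023) trade examples for width through sparse initialization, and Singh et al. (2026) study a related trade-off in an oracle model. Abbe et al. (2023) prove the exponent $k-1$ for Gaussian inputs, using smooth activations, layerwise training and coordinatewise projections. Other results make the problem easier by changing the inputs (Daniely and Malach, 2020; Cornacchia et al., 2026).

| | Activation | Loss | Algorithm | Batch | Width | Examples |
|---|---|---|---|---|---|---|
| Glasgow (2024), $k=2$ | ReLU | logistic | SGD | $\tilde O(d)$ | $\mathrm{polylog}\,d$ | $\tilde O(d)$ |
| Barak et al. (2022) | ReLU | hinge | SGD, layerwise schedules | $\tilde O(d^k)$ | $2^{\Theta(k)}$ | $\tilde O(d^{k+1})$ |
| Suzuki et al. (2023) | tanh variant | logistic | mean-field Langevin | full | $e^{O(d)}$ | $O(d)$ |
| Kou et al. (2024) | $z^k$ | correlation | thresholded sign SGD | $\tilde O(d^{k-1})$ | $2^{\Theta(k)}$ | $\tilde O(d^{k-1})$ |
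| **Theorem 4.3** | ReLU | logistic, hinge, squared | SGD | $1$ | $O(k^4)$ | $O(d^{k-1})$ |

*Table 1: Guarantees for uniform Boolean inputs, with accuracy and failure probability held constant.*

**Techniques.** The exponent $k-1$ arises from the comparison of drift and noise in Ben Arous et al. (2021). The alignment of small ReLU neurons with a few directions was studied by Maennel et al. (2018) and Boursier and Flammarion (2024). The comparison with a good network indexed by sign patterns follows Kou et al. (2024). Our regularity condition is related to the arithmetic conditions of Rudelson and Vershynin (2008) and Klartag and Sodin (2012). The new point is that SGD maintains such a condition.

## 3 Problem Setup

**Definition 3.1 (Noisy $k$-parity).** Let $A\subseteq[d]$ have size $k$, and let $\rho\in[0,1/2)$. An example $(x,y)$ has $x$ uniform on $\{\pm1\}^d$. Its label is $\chi(x)=\prod_{i\in A}x_i$, flipped independently with probability $\rho$.

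By symmetry we take $A=[k]$.

**Two-layer Neural Networks.** With $\bar x=(x,1)$ and $\sigma(z)=\max\{z,0\}$, the network is
$$f(x)=\sum_{r=1}^m a_r\,\sigma(\langle w_r,\bar x\rangle),\qquad w_r\in\mathbb R^{d+1}.$$
The last coordinate of $w_r$ is the bias. The parameters are initialized independently as
$$a_r\sim N(0,s_a^2),\qquad w_{r,i}\sim N(0,s_w^2)\quad(i\le d),\qquad w_{r,d+1}\sim N(0,s_b^2).$$

**Algorithm.** Let $\ell(z)$ be $\log(1+e^{-z})$, $\max\{1-z,0\}$ or $(1-z)^2/2$. At step $t$ we draw a fresh example $(x_t,y_t)$ and take a gradient step on $\ell(y_tf(x_t))$. Write $f_t$ for the current network, $q_t=-y_t\ell'(y_tf_t(x_t))$ and $\sigma'(z)=\mathbf 1\{z>0\}$. The update is
$$
\begin{aligned}
w_r^{(t+1)}&=w_r^{(t)}+\eta q_t\,a_r^{(t)}\sigma'(\langle w_r^{(t)},\bar x_t\rangle)\,\bar x_t,\\
a_r^{(t+1)}&=a_r^{(t)}+\eta q_t\,\sigma(\langle w_r^{(t)},\bar x_t\rangle).
\end{aligned}\tag{1}
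$$

Let $\mathcal R(z)=(1-\rho)\ell(z)+\rho\ell(-z)$. The population loss is $\mathbb E\,\mathcal R(\chi(x)f(x))$, and the Bayes risk is $\inf\mathcal R$. Put $\psi=-\mathcal R'$ and $\psi_0=\psi(0)>0$. If $\mathcal F_t$ is the history before step $t$, then
$$\mathbb E[q_t\mid \mathcal F_t,x_t]=\chi(x_t)\,\psi\big(\chi(x_t)f_t(x_t)\big).\tag{2}$$

**Remark 3.2.** The initialization is rotation invariant and (1) is rotation equivariant. Our results therefore also hold when the learner sees $Ox$ for an unknown orthogonal matrix $O$.

## 4 Main Results

We first describe the network that SGD finds. Let $S=[k]$ for even $k$ and $S=[k]\cup\{d+1\}$ for odd $k$. Then $K=|S|$ is even and $\chi(x)=\prod_{i\in S}\bar x_i$. Put $\iota=(-1)^{K/2+1}$. For $b\in\{\pm1\}^S$, extended by zero to $\mathbb R^{d+1}$, define the *good neuron*
$$w_b^*=b/\sqrt K,\qquad a_b^*=\iota\prod_{i\in S}b_i,\qquad h_b(x)=a_b^*\,\sigma(\langle w_b^*,\bar x\rangle).$$
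We will often use the following observation.

$(\ast)$ *An even function of $\bar x$ has the same mean as it would have for $\bar x$ uniform on $\{\pm1\}^{d+1}$.*

**Proposition 4.1.** *Let $\lambda=2^{1-K}K^{-1/2}\binom{K-2}{K/2-1}$, so that $\lambda\ge1/(3K)$. For every $x$ and every $b'$,*
$$2^{-K}\sum_b h_b(x)=\lambda\chi(x),\qquad \mathbb E_x[\chi(x)h_{b'}(x)]=\lambda.$$

*Proof.* With $Z_i=b_i\bar x_i$ for $i\in S$, we have $\chi h_b=\iota K^{-1/2}\sigma(\sum Z_i)\prod Z_i$. Suppose $Z$ is uniform, and condition on all coordinates but the first two. Their sum $u$ is even, so
$$\mathbb E[Z_1Z_2\sigma(Z_1+Z_2+u)]=\tfrac14\big(\sigma(u+2)+\sigma(u-2)-2\sigma(u)\big)=\tfrac12\mathbf 1\{u=0\}.$$
When $u=0$, those $K-2$ signs have product $\iota$. The mean of $\chi h_b$ is therefore $\lambda$, which is the first identity. For the second, the linear part of $\sigma(z)=(z+|z|)/2$ is uncorrelated with $\chi$, and $(\ast)$ applies to the rest. The bound on $\lambda$ follows from $\binom{2n}{n}\ge4^n/(2\sqrt n)$. ∎

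**Condition 4.2.** For a positive integer $L$, a failure probability $\delta\in(0,1)$ and a large absolute constant $C$:

- The width satisfies $m\ge Ck^4\log(2/\delta)$.
- The dimension satisfies $d\ge e^L$.
- The number of steps is $T=L^6d^{k-1}$.
- The scale $s_a>0$ is arbitrary, $0<s_w\le T^{-1/2}\min\{s_a,\ d^{-k}/s_a\}$, and $s_b=\sqrt d\,s_w/L$.
- The step size is $\eta=s_w/(s_a\sqrt T)$.

One should think of $L$ as a large constant. The second layer may have any scale, including the usual $1/\sqrt m$, and the first layer may have any sufficiently small scale. The step size makes the gradient noise accumulated over $T$ steps comparable to the initial weights.

The margin will follow the deterministic curve $\Gamma_t$ defined by
$$I_0=0,\qquad \Gamma_t=\tfrac12m\lambda s_a^2\sinh(2I_t),\qquad I_{t+1}=I_t+\eta\lambda\psi(\Gamma_t).\tag{3}$$

**Theorem 4.3 (Exact learning).** *Fix $k\ge3$, $\rho$, $\ell$, $\delta$ and $m$. There is $L_0$, depending only on these, such that the following holds under Condition 4.2 with $L\ge L_0$. With probability at least $1-\delta$,*
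$$\chi(x)f_T(x)\ge\Gamma_T/2>0\qquad\text{for every }x\in\{\pm1\}^d,$$
*and every $w_r^{(T)}/\|w_r^{(T)}\|$ is within distance $d^{2-k}$ of some $w_b^*$.*

With $L=L_0$, SGD uses $O(d^{k-1})$ examples and $O(d^k)$ arithmetic operations, and any single neuron reveals $A$. At time $T$ the output has the right sign but is still small. The next theorem follows the dynamics into the nonlinear range of the loss.

**Theorem 4.4 (Loss minimization).** *Fix also $\epsilon>0$ and a target margin $\Gamma_*>0$ with $\psi(\Gamma_*)>0$, where $\Gamma_*<1$ for the hinge loss. There is $C'=C'(k,\rho,\ell,\Gamma_*,\epsilon)$ such that for every $m\ge C'\log(2/\delta)$ there is $L_0$, independent of $d$, with the following property.*

*Assume Condition 4.2 with $L\ge L_0$, $s_a=d^{-k/2}$ and $s_w=s_a/\sqrt T$, so that $\eta=1/T$. Then $T_*=\min\{t:\Gamma_t\ge\Gamma_*\}$ is at most $C'T\log d$, and with probability at least $1-\delta$,*
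$$|f_t(x)-\Gamma_t\chi(x)|\le\epsilon\Gamma_t\qquad\text{for every }x\text{ and all }T\le t\le T_*.$$

For each of the three losses, admissible values of $\Gamma_*$ bring $\mathcal R(\Gamma_*)$ arbitrarily close to $\inf\mathcal R$. Hence $O(d^{k-1}\log d)$ steps achieve any prescribed excess risk. For the squared loss and this initialization, this proves the upper bound conjectured by Abbe et al. (2023) for parities, at every fixed accuracy.

**Remark 4.5.** We compare with the SQ bound as Kou et al. (2024) do: the algorithm evaluates $m(d+2)T=O(d^k)$ scalar gradients. SQ bounds do not formally constrain single-example SGD (see Barzilai and Shamir, 2026), and we claim no lower bound for SGD.

## 5 Overview of Proof Technique

This section is informal. The complete proofs are in the appendix.

### 5.1 Warmup: Population Dynamics

While the output is small, each neuron follows, up to sign and speed, the field
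$$g(\theta)=\mathbb E[\chi(x)\sigma'(\langle\theta,\bar x\rangle)\bar x].$$
Here $\theta=w/(\sqrt d\,s_w)$ has initial norm about one. Let $v=(\theta_{k+1},\dots,\theta_d)$ be its noise coordinates. If their contribution to the preactivation were Gaussian, training would have three stages.

1. **Escape.** For $i\in S$, the drift of $\theta_i$ is proportional to $\prod_{j\in S\setminus\{i\}}\theta_j$. If the initial sign pattern disagrees with the output weight, the smallest coordinate changes sign. All signal coordinates then grow and equalize in time $O(d^{k/2-1})$.
2. **Alignment.** Once they have a common magnitude $z$, the neuron ascends $\int_0^\infty\xi^{-2}\sin^K(\xi z)e^{-\xi^2\|v\|^2/2}\,d\xi$. The integrand is nonnegative because $K$ is even. So $z$ rises, $\|v\|$ falls, and the neuron approaches a good direction.
3. **Amplification.** The hyperplane of a good neuron contains a constant fraction of the cube, and all those points have the opposite label. They create a restoring force of constant size, which holds the direction in place while both layers grow.

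### 5.2 Stochastic Gradient Descent

The signal in the first stage has size $d^{-(k-1)/2}$. The Berry–Esseen error is $d^{-1/2}$, which is much larger when $k\ge3$. Better accuracy requires that $\prod_i\cos(\xi v_i)$ be negligible for $\xi$ up to nearly $d^{k/2}$. This holds when $\xi v$ is far from the lattice $\pi\mathbb Z^{d-k}$, as it is at initialization. But the weights soon move much farther than $1/\xi$, so the property cannot be inherited by continuity.

We show that SGD keeps restoring it. For each frequency $\xi$ we look back over a window whose length depends on $\xi$. During that window the drift applies approximately the same polynomial of bounded degree to every noise coordinate. There are few such polynomials, so a union bound handles their dependence on the data. The gradient noise adds a vector that is nearly orthogonal to any direction fixed in advance, and this pushes $\xi v$ away from the lattice. The resulting regularity justifies the polynomial description of the next step, which closes the induction (Lemma C.1).

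## 6 Conclusion and Future Work

Plain SGD on a narrow ReLU network learns every fixed-order sparse parity at the SQ rate. Sign updates, large batches and an activation matched to $k$ are all unnecessary. Two questions remain. The first is whether the result holds with a first layer of standard size, where neurons interact before most of them have escaped. The second is the conjecture of Abbe et al. (2023) for general sparse functions, which requires passing several saddles in sequence.

## References

- E. Abbe, E. Boix-Adserà and T. Misiakiewicz (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT.
- B. Barak, B. Edelman, S. Goel, S. Kakade, E. Malach and C. Zhang (2022). Hidden progress in deep learning: SGD learns parities near the computational limit. NeurIPS.
- D. Barzilai and O. Shamir (2026). Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
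- G. Ben Arous, R. Gheissari and A. Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR.
- E. Boursier and N. Flammarion (2024). Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791.
- G. Braun and M. Imaizumi (2026). Neuron block dynamics for XOR classification with zero-margin. arXiv:2602.00172.
- E. Cornacchia, D. Mikulincer and E. Mossel (2026). The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. arXiv:2605.10237.
- A. Daniely and E. Malach (2020). Learning parities with neural networks. NeurIPS.
- B. Edelman, S. Goel, S. Kakade, E. Malach and C. Zhang (2023). Pareto frontiers in neural feature learning: data, compute, width, and luck. arXiv:2309.03800.
- C. G. Esseen (1966). On the Kolmogorov–Rogozin inequality for the concentration function. Z. Wahrscheinlichkeitstheorie verw. Gebiete.
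- M. Glasgow (2024). SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: a case study in the XOR problem. ICLR.
- M. Kearns (1998). Efficient noise-tolerant learning from statistical queries. J. ACM.
- B. Klartag and S. Sodin (2012). Variations on the Berry–Esseen theorem. Theory Probab. Appl.
- Y. Kou, Z. Chen, Q. Gu and S. Kakade (2024). Matching the statistical query lower bound for $k$-sparse parity problems with sign stochastic gradient descent. NeurIPS.
- T. LaBonte and V. Muthukumar (2026). SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444.
- H. Maennel, O. Bousquet and S. Gelly (2018). Gradient descent quantizes ReLU network features. arXiv:1803.08367.
- M. Rudelson and R. Vershynin (2008). The Littlewood–Offord problem and invertibility of random matrices. Adv. Math.
- R. Singh, M. De Llanza and C. Buckley (2026). Representation complexity along learning trajectories: trading width for precision and time. arXiv:2610.39027.
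- T. Suzuki, D. Wu, K. Oko and A. Nitanda (2023). Feature learning via mean-field Langevin dynamics: classifying sparse parities and beyond. NeurIPS.
- M. Telgarsky (2023). Feature selection and low test error in shallow low-rotation ReLU networks. ICLR.
- C. Wei, J. Lee, Q. Liu and T. Ma (2019). Regularization matters: generalization and optimization of neural nets vs. their induced kernel. NeurIPS.

## Limitations

The order $k$ is fixed and $L_0$ is not made explicit, whereas Kou et al. (2024) allow $k$ to grow with $d$. The first layer must be polynomially smaller than the second, and the bias has a prescribed scale. Theorem 4.4 also needs a small second layer, and it makes no claim after time $T_*$.

## A Preliminary Lemmas

**Conventions.** Fix the quantities on which $L_0$ may depend. It suffices to prove that, along every sequence of instances with $L\to\infty$, the lower limit of the success probability is at least $1-\delta/2$. All $o(\cdot)$ terms refer to such a sequence and are uniform in $t$ and $x$. "With high probability" means with probability $1-o(1)$. Note that $L\le\log d$.

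Put $s=\sqrt d\,s_w$, $\gamma=\eta s_a/s$, $\vartheta=\eta T$ and $T_0=T/L$. Condition 4.2 gives
$$
\begin{gathered}
\gamma=L^{-3}d^{-k/2},\qquad \gamma T_0=L^2d^{k/2-1},\qquad \gamma^2T_0=\frac1{Ld},\\
\vartheta\le\min\{1,\ d^{-k}/s_a^2\},\qquad s/s_a=\vartheta L^{-3}d^{1-k/2}.
\end{gathered}\tag{4}
$$

For Theorem 4.3 put $\Gamma^\dagger=1/2$. For Theorem 4.4 choose $\Gamma^\dagger>(1+\epsilon)\Gamma_*$, with $\Gamma^\dagger<1$ for the hinge loss, decreasing $\epsilon$ if necessary. We analyze (1) with $\ell'$ extended by constants outside $[-\Gamma^\dagger,\Gamma^\dagger]$. Then $q_t$ is bounded, and $\psi$ is bounded, Lipschitz and nonincreasing. On the success event we will have $|f_t|\le\Gamma^\dagger$ throughout, so the modified and original trajectories coincide.

Let $G_r=a_r^{(0)}/s_a$. Define $b_r\in\{\pm1\}^S$ as follows. Start with the signs $b$ of $w_r^{(0)}$ on $S$. If $a_b^*\ne\operatorname{sign}G_r$, flip the coordinate $i\in[k]$ for which $|w_{r,i}^{(0)}|$ is smallest. Thus $a_{b_r}^*=\operatorname{sign}G_r$.

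**Lemma A.1.** *Let $\nu\in(0,1)$ and $m\ge C\nu^{-2}k^4\log(2/\delta)$, with $C$ absolute. With probability at least $1-\delta/2$,*
$$\frac1m\sum_rG_r^2\le2,\qquad \Big|\frac1m\sum_rG_r^2\,\chi(x)h_{b_r}(x)-\lambda\Big|\le\nu\lambda\quad\text{for all }x.$$

*Proof.* Condition on the magnitudes of the initial parameters. All coordinates of $b_r$ but one are initial signs, and the remaining one is determined by these and the independent sign of $G_r$. So $b_r$ is uniform and independent of $|G_r|$.

By Proposition 4.1, the summands in the second sum have mean $\lambda$. Their subexponential norm is $O(\sqrt K)$. Bernstein's inequality bounds the failure probability for one $x$ by $2\exp(-cm\nu^2/K^3)$. Take a union bound over the $2^k$ values of $(x_1,\dots,x_k)$. The first claim also follows from Bernstein's inequality. ∎

From now on we condition on the standardized initial values of $a_r$ and of $w_{r,i}$ for $i\in[k]\cup\{d+1\}$. Their joint law is the same for every instance. We assume that they are nonzero, have distinct magnitudes and satisfy the conclusion of Lemma A.1. Constants $c,C$ may depend on these values. By Fatou's lemma, it is enough to prove success with high conditional probability.

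**Lemma A.2.** *With high probability, $\max_x|f_t(x)|\le d^{-k/2}$ for all $t\le T$, and $a_r^{(t)}/s_a=G_r+o(1)$ for all $r$ and $t\le T_0$.*

*Proof.* For one neuron let $V_t=(a_t^2+\|w_t\|^2/\vartheta^2)/s_a^2$. Then $\mathbb EV_0=O(1)$ and $|a_t|\|w_t\|\le\vartheta s_a^2V_t$. Since $\mathbb E\langle w,\bar x\rangle^2=\|w\|^2$, the update (1) gives
$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t\big(1+C(\eta\vartheta+\eta^2\vartheta^2+\eta/\vartheta+d\eta^2/\vartheta^2)\big)\le V_t(1+C/T).$$
Hence $\mathbb EV_t=O(1)$ for $t\le T$. The maximal inequality for nonnegative supermartingales gives $\max_{t\le T}V_t\le L$ with high probability. In that case
$$|f_t|\le\sqrt{d+1}\,mL\vartheta s_a^2\le d^{-k/2}.$$
Finally, $\mathbb E\sum_{t<T_0}|a_{t+1}-a_t|/s_a\le CT_0\eta\vartheta=O(1/L)$, and Markov's inequality gives the second claim. ∎

## B The Population Gradient

For $\theta\in\mathbb R^{d+1}$ with noise coordinates $v$, define
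$$\varphi_v(\xi)=\prod_i\cos(\xi v_i),\qquad \|\theta\|_*=\max_{i\in[k]\cup\{d+1\}}|\theta_i|,\qquad \Pi(\theta)=\prod_{i\in S}|\theta_i|,$$
and
$$\Phi_\Xi(\theta)=\frac\iota\pi\int_0^\Xi\xi^{-2}\prod_{i\in S}\sin(\xi\theta_i)\prod_{i\in[d+1]\setminus S}\cos(\xi\theta_i)\,d\xi.$$

**Lemma B.1.** *If $\Xi\ge2$ and $\int_0^\Xi|\varphi_v|=O(1)$, then*
$$\|g(\theta)-\nabla\Phi_\Xi(\theta)\|_\infty=O(\Xi^{-1}\log\Xi),\qquad \|g(\theta)-\nabla\Phi_\Xi(\theta)\|=O(\Xi^{-1/2}).$$

*Proof.* The Dirichlet integral gives
$$\sigma'(z)=\frac12+\frac1\pi\int_0^\Xi\frac{\sin\xi z}{\xi}\,d\xi+e(z),\qquad |e(z)|\le C\min\Big\{1,\frac1{\Xi|z|}\Big\}.$$
Let $W=\langle\theta,\bar x\rangle$. By $(\ast)$ and independence,
$$\mathbb E[\chi\cos\xi W]=-\iota\prod_{i\in S}\sin(\xi\theta_i)\prod_{i\notin S}\cos(\xi\theta_i).$$
Differentiating in $\theta$ and using $\mathbb E[\chi\bar x]=0$ yields $g-\nabla\Phi_\Xi=\mathbb E[\chi\,e(W)\bar x]$.

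The characteristic function of $W$ is bounded in modulus by $|\varphi_v|$. By Lemma E.2, $W$ lies in any given interval of length $1/\Xi$ with probability $O(1/\Xi)$. Sum over such intervals in $[-1,1]$, and use $|e|\le C/\Xi$ outside. This gives $\mathbb E|e(W)|=O(\Xi^{-1}\log\Xi)$ and $\mathbb E\,e(W)^2=O(1/\Xi)$. The first estimate proves the first claim. The second proves the other by Bessel's inequality, since the coordinates of $\bar x$ are orthonormal. ∎

Call $v$ **regular** if it satisfies both of the following.

- (R1) $1/2\le\|v\|\le2$ and $\|v\|_\infty\le d^{-1/2}\log^2d$.
- (R2) $\|\sin(\xi v)\|\ge\log d$ whenever $d^{0.45}\le\xi\le d^{k/2-0.2}$.

Write $\Phi=\Phi_{\log d}$ and $\epsilon_1=d^{-k/2+0.21}$. For a polynomial $F$, let $|F|$ be the sum of the absolute values of its coefficients.

**Lemma B.2.** *Suppose $v$ is regular and $\|\theta\|_*\le1$. Then $\|g(\theta)-\nabla\Phi(\theta)\|_\infty\le\epsilon_1$. Moreover, for some $\kappa=\kappa(v)\asymp1$, the following hold.*

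*(a) For $i\in S$,*
$$\partial_i\Phi=\iota\big(\kappa+O(\|\theta\|_*^2)\big)\prod_{j\in S\setminus\{i\}}\theta_j.$$

*(b) For $b\in\{\pm1\}^S$, $z_l=b_l\theta_l$ and distinct $i,j\in S$,*
$$a_b^*(b_i\partial_i\Phi-b_j\partial_j\Phi)=-\big(\kappa+O(\|\theta\|_*^2)\big)(z_i-z_j)\prod_{l\in S\setminus\{i,j\}}z_l.$$

*(c) There is a polynomial $F$, depending on $\theta$, of degree at most $k$ and without constant term, such that $|F|\le C\Pi(\theta)$ and $\|\nabla_v\Phi-F(v)\|_\infty\le\epsilon_1$.*

*(d) For even $k$, $|\partial_{d+1}\Phi|\le C\Pi(\theta)|\theta_{d+1}|$.*

*Proof.* Since $|\cos z|\le e^{-\sin^2z/2}$, the product $|\varphi_v(\xi)|$, with or without one of its factors, is at most $2e^{-\|\sin\xi v\|^2/2}$. For $\xi\le d^{0.45}$, (R1) gives $\|\sin\xi v\|\ge\xi/4$. Together with (R2), this shows that Lemma B.1 applies with $\Xi=d^{k/2-0.2}$, and that $\|\nabla\Phi_\Xi-\nabla\Phi\|_\infty\le e^{-c\log^2d}$. The first claim follows.

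On $[0,\log d]$ we have $0<\varphi_v\le e^{-\xi^2/32}$ and $\varphi_v\ge1-2\xi^2$. Hence
$$\kappa=\frac1\pi\int_0^{\log d}\xi^{K-2}\varphi_v(\xi)\,d\xi\asymp1,$$
and every fixed moment of $\varphi_v$ on this interval is bounded.

Now differentiate under the integral. Part (a) follows from $\sin z=z(1+O(z^2))$ and $\cos z=1+O(z^2)$. Part (b) follows in the same way after writing
$$\cos(\xi z_i)\sin(\xi z_j)-\cos(\xi z_j)\sin(\xi z_i)=-\sin(\xi(z_i-z_j)).$$
Part (d) follows from $|\sin z|\le|z|$.

For (c), differentiating in $v_i$ multiplies the integrand by $-\xi\tan(\xi v_i)$. Replace $\tan$ by its Taylor polynomial of degree $k$. The resulting coefficients are $O(\Pi(\theta))$ and do not depend on $i$. The remainder is $O(|v_i|^{k+1})\le\epsilon_1$. ∎

The coordinates $g_i$ with $i\le d$ are Fourier coefficients of the halfspace $\sigma'(\langle\theta,\bar x\rangle)$, of degree $k-1$ for $i\le k$ and $k+1$ otherwise. For regular $v$ and signal coordinates of order $d^{-1/2}$, Lemma B.2 gives a gap of at least $cd^{-(k-1)/2}/L$ between them at our bias scale. This is a Fourier gap in the sense of Barak et al. (2022).

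The next lemma describes the field near a good neuron and needs no regularity.

**Lemma B.3.** *There are $\omega\in(0,\lambda/2)$ and $c_0>0$, depending only on $k$, with the following property. Write $w=\mu w_b^*+w^\perp$ with $w^\perp\perp w_b^*$, and let $P=\|w^\perp\|$. Suppose that $\mu>0$, that $P\le\omega\mu$, and that $\Lambda$ is a function of $x$ with $\|\Lambda-1\|_\infty\le\omega$. Then $\tilde g=a_b^*\,\mathbb E[\Lambda\chi\,\sigma'(\langle w,\bar x\rangle)\bar x]$ satisfies*
$$\lambda/2\le\langle\tilde g,w_b^*\rangle\le2\lambda,\qquad \langle\tilde g,w^\perp\rangle\le-c_0P.$$

*Proof.* Replacing $\Lambda$ by $1$ changes $\tilde g$ by at most $\omega$ in norm. It therefore suffices to estimate both inner products for $\Lambda=1$, with errors $O(\omega)$ and $O(\omega P)$.

Let $X=\langle w_b^*,\bar x\rangle\in(2/\sqrt K)\mathbb Z$ and $Y=\langle w^\perp,\bar x\rangle$. The event $|Y|\ge2\mu/\sqrt K$ has probability at most $K\omega^2/4$. Outside it, with $\operatorname{sign}0=0$,
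$$\sigma'(\mu X+Y)X=\sigma(X),\qquad \big(2\sigma'(\mu X+Y)-1\big)Y=\operatorname{sign}(X)Y+\mathbf 1\{X=0\}|Y|.$$
Cauchy–Schwarz and Proposition 4.1 give $\langle\tilde g,w_b^*\rangle=\lambda+O(\omega)$.

Put $Z_i=b_i\bar x_i$ for $i\in S$. When $X=0$, half of the $Z_i$ are negative, so $a_b^*\chi=\iota\prod Z_i=-1$. Since $\mathbb E[\chi Y]=0$,
$$2\langle\tilde g,w^\perp\rangle=a_b^*\,\mathbb E[\chi\operatorname{sign}(X)Y]-\mathbb E[\mathbf 1\{X=0\}|Y|]+O(\omega P).$$
By $(\ast)$ we may take $\bar x$ uniform. By symmetry, $\mathbb E[\chi\operatorname{sign}(X)\bar x]$ is a multiple of $w_b^*$, so the first term vanishes.

Given $X=0$, the coordinates outside $S$ remain independent signs, and $\mathbb E[Z_iZ_j\mid X=0]=-1/(K-1)$ for $i\ne j$. Thus $\mathbb E[Y^2\mid X=0]\ge P^2$. Since $\mathbb EY^4\le3P^4$, Hölder's inequality gives
$$\mathbb E[\mathbf 1\{X=0\}|Y|]\ge\mathbb P(X=0)^{3/2}P/\sqrt3.$$
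Taking $\omega$ small completes the proof. ∎

## C Stochastic Gradient Descent: Escape and Alignment

Fix a neuron and drop its index, so that $b=b_r$ and $G=G_r$. Let $\theta_t=w^{(t)}/s$ and $\alpha_t=a^{(t)}/s_a$. Let $M_t$ be the martingale part of $\theta_t$, stopped if $|\alpha_t|$ exceeds $2|G|$. Write $v_t$ and $M_t'$ for the noise coordinates of $\theta_t$ and $M_t$. By (2), Lemma A.2 and Bessel's inequality, for $t<T_0$,
$$\theta_{t+1}=\theta_t+\gamma\psi_0\alpha_t\,g(\theta_t)+(M_{t+1}-M_t)+\gamma e_t,\qquad \|e_t\|\le Cd^{-k/2}.\tag{5}$$

With high probability, the following hold for all $t_0<t\le T_0$. Here $N=t-t_0$, and $n$ is the number of steps in $[t_0,t)$ at which the neuron is active.

- (M1) $\|M_t-M_{t_0}\|_\infty\le\gamma\sqrt N\log d$.
- (M2) $\|M_t\|_*=o(d^{-1/2})$.
- (M3) $\|M_t'-M_{t_0}'\|^2=\gamma^2d\,\big(G^2\ell'(0)^2n+o(N)\big)$.
- (M4) $n\ge\sum_{u=t_0}^{t-1}\mathbb P(\langle\theta_u,\bar x_u\rangle>0\mid\mathcal F_u)-\sqrt N\log d$.

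Indeed, (M1) and (M4) follow from Lemma E.1. Property (M2) follows from Doob's inequality and $\gamma^2T_0=1/(Ld)$. For (M3), expand the square. The squared increments give the main term by Lemma A.2. The cross terms form a martingale, which by (M1) and Lemma E.1 is $O(\gamma^2N\sqrt d\log^2d)$.

Let $\beta>0$ be a small constant. The constants in the next two proofs do not depend on $\beta$. Let $\tau$ be the first time $t$ at which
$$\|\theta_t\|_*\ge\beta,\qquad\text{or}\qquad \gamma\sum_{u<t}\Pi(\theta_u)\ge\beta,\qquad\text{or}\qquad t\ge T_0/4.\tag{6}$$

**Lemma C.1 (SGD preserves regularity).** *With high probability, $v_t$ is regular for every $t\le\tau$.*

*Proof.* Let $\mathcal H$ be the set of polynomials $H$ of degree at most $k$, without constant term, such that $|H-\mathrm{id}|\le1/(2k)$. Each has derivative in $[1/2,3/2]$ on $[-1,1]$. Fix a $d^{-k}$-net $\mathcal H_0\subset\mathcal H$ of size $\mathrm{poly}(d)$. For an integer $\xi\in[d^{0.45},d^{k/2-0.2}]$, set
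$$N_\xi=\lceil d^{-0.2}/(\xi\gamma)^2\rceil.$$
Then $N_\xi\ge d^{0.2}$ and $\xi\gamma\sqrt{N_\xi}\asymp d^{-0.1}$.

*Step 1: two more events.* With high probability $\|v_0\|=1+o(1)$, $\|v_0\|_\infty\le d^{-1/2}\log d$, and
$$\|\sin(\xi H(v_0))\|\ge cd^{0.45}\qquad\text{for all such }\xi\text{ and all }H\in\mathcal H_0.\tag{7}$$
To prove (7), let $\Delta=d^{-0.05}/100$. A coordinate of $v_0$ has density at most $\sqrt d$, and it lies in $[-2/\sqrt d,2/\sqrt d]$ with probability at least $0.95$. The image of this interval under $\xi H$ meets at most $2+2\xi/\sqrt d$ of the intervals $\pi j+[-\Delta,\Delta]$. Each of these has a preimage of length at most $4\Delta/\xi$. The preimages therefore have total probability at most $8\Delta(1+\sqrt d/\xi)\le0.16$.

So the coordinates independently satisfy $|\sin(\xi H(v_{0,i}))|\ge\Delta/2$, each with probability at least $0.79$. Hoeffding's inequality and a union bound give (7).

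Next, given $t_0$, $\xi$ and $H\in\mathcal H_0$ with $t_0+N_\xi\le T_0$, let $p\in[-\pi/2,\pi/2)^{d-k}$ be $\xi H(v_{t_0})$ reduced modulo $\pi$. This vector is $\mathcal F_{t_0}$-measurable. By Lemma E.1, with high probability all these choices satisfy
$$|\langle p,M'_{t_0+N_\xi}-M'_{t_0}\rangle|\le\|p\|\gamma\sqrt{N_\xi}\log d.\tag{8}$$

The rest of the proof is a deterministic induction. Let $t\le\tau$, and suppose that $v_u$ is regular for all $u<t$.

*Step 2: the drift acts through a polynomial.* By (5) and Lemma B.2(c), for $u<t$,
$$v_{u+1}=v_u+F_u(v_u)+M'_{u+1}-M'_u+O(\gamma\epsilon_1),$$
where the error is coordinatewise and $|F_u|\le C\gamma\Pi(\theta_u)$. By (6), $\sum_{u<t}|F_u|\le C\beta$.

Fix $t_0\le t$ and put $N=t-t_0$. Define
$$H_{t_0}=\mathrm{id},\qquad H_{u+1}=H_u+[F_u\circ H_u]_{\le k},$$
where the bracket discards terms of degree above $k$. If $|H_u|\le2$, then $|F_u\circ H_u|\le2^k|F_u|$. For small $\beta$, induction therefore gives $H_u\in\mathcal H$ for all $u\le t$. Evaluated at $v_{t_0}$, the discarded terms are at most $C\gamma\|v_{t_0}\|_\infty^{k+1}\le\gamma\epsilon_1$ in each coordinate.

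Let $R_u=v_u-H_u(v_{t_0})-(M'_u-M'_{t_0})$. Since $F_u$ is $k|F_u|$-Lipschitz on $[-1,1]$,
$$|R_{u+1,i}|\le|R_{u,i}|+k|F_u|\big(|R_{u,i}|+|M'_{u,i}-M'_{t_0,i}|\big)+C\gamma\epsilon_1.$$
Also $\epsilon_1\sqrt N\le L^{5/2}d^{-0.29}=o(1)$. Gronwall's inequality, (M1) and (M3) now give
$$
\begin{gathered}
v_t=H_t(v_{t_0})+(M'_t-M'_{t_0})+R_t,\\
\|R_t\|\le(C\beta+o(1))\gamma\sqrt{Nd},\qquad \|R_t\|_\infty\le C\gamma\sqrt N\log d.
\end{gathered}\tag{9}
$$
Taking $t_0=0$ and using $\gamma\sqrt{T_0}=(Ld)^{-1/2}$ proves (R1) at time $t$.

*Step 3: the noise prevents lattice structure.* The function $\xi\mapsto\|\sin(\xi v_t)\|$ is $2$-Lipschitz. It is therefore enough to bound it below by $cd^{0.4}$ at integers $\xi$. Replacing $H_t$ by its nearest point in $\mathcal H_0$ changes $\xi H_t(v_{t_0})$ by $o(1)$ in norm.

If $t<N_\xi$, take $t_0=0$. By (9) and (M3), $\xi\|v_t-H_t(v_0)\|\le Cd^{0.4}$. The bound then follows from (7).

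If $t\ge N_\xi$, take $t_0=t-N_\xi$ and put $W=\xi(M'_t-M'_{t_0})$. Throughout the window, $\|v_u\|\ge1/2$, and the other coordinates contribute at most $(k+1)\beta\le1/4$ to the preactivation. By symmetry and the Paley–Zygmund inequality, the neuron is active with conditional probability at least $1/11$ at each step. Thus (M3) and (M4) give $\|W\|\ge cd^{0.4}$, while (M1) gives $\|W\|_\infty=o(1)$.

Let $p$ be the vector in (8) for the net point nearest to $H_t$. By (8), the component of $W$ along $p$ is $o(1)$, so $\|p+W\|\ge\|W\|-o(1)$. Every coordinate of $p+W$ lies in $[-3\pi/4,3\pi/4]$, where $|\sin z|\ge|z|/4$. Therefore
$$\|\sin(\xi v_t)\|\ge\tfrac14\|p+W\|-\xi\|R_t\|-o(1)\ge(c-C\beta-o(1))\,d^{0.4}.$$
For small $\beta$ this proves (R2) and completes the induction. ∎

**Lemma C.2 (Escape).** *With high probability, $b_i\theta_{\tau,i}=\beta+o(1)$ for every $i\in S$. For even $k$, also $\theta_{\tau,d+1}=o(1)$.*

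*Proof.* Combine (5), (M2), Lemmas B.2 and C.1, and $\gamma T_0\epsilon_1=L^2d^{-0.79}$. For $t\le\tau$ and $i\in[k]\cup\{d+1\}$ we get
$$\theta_{t,i}=\theta_{0,i}+\gamma\psi_0\sum_{u<t}\alpha_u\,\partial_i\Phi(\theta_u)+o(d^{-1/2}).\tag{10}$$
The initial bias satisfies $|\theta_{0,d+1}|\asymp1/L$. For even $k$, Lemma B.2(d), (6) and Gronwall's inequality give $\theta_{t,d+1}=O(1/L)$ up to time $\tau$.

*Step 1: reaching the sign pattern $b$.* Let $U_t=\sqrt d\,(\theta_{t,1},\dots,\theta_{t,k})$. Its initial value is fixed by our conditioning. Consider
$$\dot U_i=\Big(\prod_{j\le k}b_j\Big)\prod_{j\in[k]\setminus\{i\}}U_j,\qquad U(0)=U_0.\tag{11}$$
We claim that at some finite time the solution has the strict sign pattern $(b_1,\dots,b_k)$. If no sign was flipped in the definition of $b$, time zero works. Otherwise all the $U_i^2$ decrease at the same rate until one vanishes. The coordinates other than the smallest therefore stay bounded away from zero. The smallest moves at a speed bounded below and crosses zero, which proves the claim. The solution is bounded up to that time.

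As long as $U_t$ is bounded and $t<\tau$, both $\Pi(\theta_t)$ and $|\partial_{d+1}\Phi(\theta_t)|$ are $O(d^{-k/2})$. Since $\gamma T_0d^{-k/2}=L^2/d$, the bias remains $(1+o(1))\theta_{0,d+1}$, and neither of the first two conditions in (6) can occur.

By (10), Lemma B.2(a) and $\operatorname{sign}\alpha_t=a_b^*$, the sequence $U_t$ is then an Euler scheme for (11). Its field has error $o(1)$, and its cumulative additive error is $o(1)$. Its step is $\gamma\psi_0|\alpha_t|\kappa(v_t)d^{1-k/2}$, multiplied by $|\theta_{t,d+1}|$ for odd $k$. This step is $o(1)$ and at least $cL/T_0$.

Gronwall's inequality gives a time $t_1=O(T_0/L)$, with $t_1<\tau$, at which the coordinates $z_{t,i}=b_i\theta_{t,i}$ satisfy $z_{t_1,i}\asymp d^{-1/2}$ for $i\le k$. For odd $k$, also $z_{t_1,d+1}\asymp1/L$.

*Step 2: growth.* For $t_1\le t\le\tau$ and $i\in S$, let
$$\bar z_{t,i}=z_{t_1,i}+\gamma\psi_0\sum_{u=t_1}^{t-1}b_i\alpha_u\partial_i\Phi(\theta_u).$$
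By (10), $z_{t,i}=\bar z_{t,i}+o(d^{-1/2})$. For small $\beta$, Lemma B.2(a) and induction show that $\bar z_{t,i}$ increases, that $z_{t,i}=(1+o(1))\bar z_{t,i}$, and that
$$\bar z_{t+1,i}-\bar z_{t,i}\asymp\gamma\prod_{j\in S\setminus\{i\}}\bar z_{t,j}\qquad(t<\tau).\tag{12}$$
Hence $\underline z=\min_{i\le k}\bar z_i$ gains at least $c\gamma\underline z^{k-1}/L$ per step. Summing its doubling times, and using $k\ge3$, gives
$$\tau-t_1\le C\log d+\frac{CL}\gamma\sum_{j\ge0}(2^jd^{-1/2})^{2-k}=O(T_0/L).$$
So the third condition in (6) does not occur.

By (12), $\gamma\Pi(\theta_t)\le C\beta(\bar z_{t+1,1}-\bar z_{t,1})$. Thus $\gamma\sum_{t<\tau}\Pi(\theta_t)\le C\beta^2+o(1)<\beta$, and the second condition does not occur either. Each step changes a coordinate by $O(\gamma)$, so $\max_{i\in S}z_{\tau,i}=\beta+o(1)$.

*Step 3: equalization.* Fix distinct $i,j\in S$. By Lemma B.2(b), for $t_1\le t<\tau$,
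$$\bar z_{t+1,i}-\bar z_{t+1,j}=(1-\omega_t)(\bar z_{t,i}-\bar z_{t,j})+\omega_t\cdot o(d^{-1/2})$$
for some $\omega_t\in[0,1]$. The difference is $o(1)$ at time $t_1$, so it is $o(1)$ at time $\tau$. ∎

For the rest of the paper, write $w^{(t)}=\mu_tw_b^*+w_t^\perp$ with $w_t^\perp\perp w_b^*$, and let $P_t=\|w_t^\perp\|$. Constants may now depend on $\beta$.

**Lemma C.3 (Alignment).** *With high probability, there is a time $t_2\le T_0/2$ at which $\mu_{t_2}\asymp s$ and $P_{t_2}\le\omega\mu_{t_2}/2$.*

*Proof.* Let $\Psi$ be $\Phi_\infty$ with $\varphi_v(\xi)$ replaced by $e^{-\xi^2\|v\|^2/2}$. For $v\ne0$ it is a smooth function of $(\theta_1,\dots,\theta_k,\theta_{d+1},\|v\|)$ that does not depend on $d$. Its gradient and Hessian are therefore bounded, uniformly in $d$, on any region $\{\|v\|\ge c,\ \|\theta\|\le C\}$.

Start the flow $\dot\theta=a_b^*\nabla\Psi(\theta)$ at $\beta b+v_\tau$, where $v_\tau$ is extended by zero. By Lemma C.2, this point is within $o(1)$ of $\theta_\tau$. By symmetry, the solution has the form $zb+\varsigma v_\tau/\|v_\tau\|$, where
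$$\dot z=\frac{\partial_z\Psi_0}K,\qquad \dot\varsigma=\partial_\varsigma\Psi_0,\qquad \Psi_0(z,\varsigma)=\frac1\pi\int_0^\infty\xi^{-2}\sin^K(\xi z)\,e^{-\xi^2\varsigma^2/2}\,d\xi.$$
Since $K$ is even, $\Psi_0>0$ and $\partial_\varsigma\Psi_0<0$ for $z,\varsigma>0$. The function $\Psi_0$ is homogeneous of degree one, so Euler's identity gives $\partial_z\Psi_0\ge\Psi_0(1,\varsigma/z)$. Consequently $\varsigma$ decreases, and $\dot z\ge\Psi_0(1,2/\beta)/K>0$. Within a bounded time the flow reaches $\varsigma=\omega z/4$. Until then, $\beta\le z\le8/\omega$ and $\omega\beta/4\le\varsigma\le2$.

We compare SGD with this flow over the corresponding $O(1/\gamma)=o(T_0)$ steps. Continue as long as the two are within distance $\omega\beta/8$ and $\|v_t\|_\infty\le d^{-0.4}$.

Flipping a noise coordinate of $x$ changes the activation only if $|\langle\theta_t,\bar x\rangle|\le2\|v_t\|_\infty$. By Lemma E.2 with $\Xi=1/\|v_t\|_\infty$, every noise coordinate of $g(\theta_t)$ is therefore $O(\|v_t\|_\infty)$. Now (5), (M1) and Gronwall's inequality give $\|v_t\|_\infty\le Cd^{-1/2}\log^2d$. So the second requirement persists.

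For $\xi\le\log d$ we have, uniformly,
$$\varphi_{v_t}(\xi)=(1+o(1))e^{-\xi^2\|v_t\|^2/2},\qquad \tan(\xi v_{t,i})=(1+o(1))\xi v_{t,i}.$$
With Lemma B.1 at $\Xi=\log d$, this gives $\|g(\theta_t)-\nabla\Psi(\theta_t)\|=o(1)$. By (M1), $\|M_t-M_\tau\|\le C\sqrt{\gamma d}\log d=o(1)$.

Thus (5) is an Euler scheme for the flow, with steps $\gamma\psi_0|\alpha_t|$ and cumulative error $o(1)$. By Gronwall's inequality it stays within $o(1)$ of the flow. At the end, $\mu/s=\sqrt Kz+o(1)$ and $P/s=\omega z/4+o(1)$, as required. ∎

## D Joint Growth of the Two Layers

Let $\bar T=T$ for Theorem 4.3 and $\bar T=T_*$ for Theorem 4.4. For $t\le T$, equations (3) and (4) give $\Gamma_t=O(d^{-k})$ and $I_t=(1+o(1))\eta\lambda\psi_0t$. In the setting of Theorem 4.4, $I_t$ gains at least $\eta\lambda\psi(\Gamma_*)$ per step before $T_*$. Hence $T<T_*\le C'T\log d$ and $\Gamma_{T_*}=\Gamma_*+o(1)$. In both settings, $\eta\bar T=O(\log d)$ and $\psi(\Gamma_t)\asymp1$ for $t<\bar T$.

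Call a time $t$ *balanced* if
$$\big|\psi(\chi(x)f_t(x))/\psi(\Gamma_t)-1\big|\le\omega\qquad\text{for all }x.$$
Let $T_1$ be the first unbalanced time, or $\bar T$ if there is none before it. By Lemma A.2, $T_1\ge T$ with high probability. Define
$$J_{r,t}=\eta\sum_{u=T_0}^{t-1}q_u\,h_{b_r}(x_u).$$

**Lemma D.1.** *With high probability, for all $r$, all $T_0\le t\le T_1$ and all $x$,*
$$a_r^{(t)}\sigma(\langle w_r^{(t)},\bar x\rangle)=\tfrac12s_a^2G_r^2\Big[(1+o(1))\sinh(2J_{r,t})\,h_{b_r}(x)+o\big(\vartheta e^{2J_{r,t}}\big)\Big].$$
*Moreover, each neuron has $\mu_t>0$ and $P_t/\mu_t\le CLd/T$ at these times.*

*Proof.* Drop the index $r$. Put $\bar a_t=a_b^*a^{(t)}$ and $Q_t=P_t/\bar a_t$. We prove by induction on $t\in[t_2,T_1]$ that
$$0<\mu_t\le2\bar a_t,\qquad P_t\le\omega\mu_t.\tag{13}$$
This holds at $t_2$. Assume it holds at all times in $[t_2,t)$.

*Step 1: the orthogonal part.* We claim that
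$$Q_t\le\max\{Q_{t_2}-c\eta(t-t_2),\,0\}+C\eta d.\tag{14}$$
By (4), $Q_{t_2}=O(s/s_a)=o(d^{-1/2})$ and $\eta d=o(s/s_a)$. Including (14) in the induction, we may assume $Q_u=o(d^{-1/2})$ for $t_2\le u<t$.

By (13), $\bar a_{u+1}/\bar a_u=1+O(\eta\sqrt d)$. If $P_u>0$, then
$$\frac{P_{u+1}}{\bar a_u}\le Q_u+\eta Z_u+\frac{C\eta^2d}{Q_u},\qquad Z_u=q_ua_b^*\sigma'(\langle w^{(u)},\bar x_u\rangle)\Big\langle\frac{w_u^\perp}{P_u},\bar x_u\Big\rangle.$$
Time $u$ is balanced, so (2) and Lemma B.3 give $\mathbb E[Z_u\mid\mathcal F_u]\le-c_0\psi(\Gamma_u)$. Passing from $P_{u+1}/\bar a_u$ to $Q_{u+1}$ costs $O(\eta\sqrt d)\cdot o(d^{-1/2})=o(\eta)$. For a large constant $C_1$, it follows that whenever $Q_u\ge C_1\eta d$,
$$Q_{u+1}\le Q_u-2c\eta+\eta\big(Z_u-\mathbb E[Z_u\mid\mathcal F_u]\big).$$

Let $t'\in[t_2,t]$ be smallest such that $Q_u\ge C_1\eta d$ throughout $[t',t)$. Lemma E.1 gives
$$Q_t\le Q_{t'}-2c\eta(t-t')+\eta\sqrt{t-t'}\log d\le Q_{t'}-c\eta(t-t')+C\eta\log^2d.$$
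One step changes $Q$ by $O(\eta\sqrt d)$, so either $t'=t_2$ or $Q_{t'}=O(\eta d)$. This proves (14).

*Step 2: times up to $T_0$.* Here $\bar a_t=(1+o(1))s_a|G|$. By Lemma B.3, each increment of $\mu$ has positive conditional mean of order $\eta s_a$. Lemma E.1 and $\eta s_a\log^2d=o(s)$ give
$$c\eta s_a(t-t_2)-o(s)\le\mu_t-\mu_{t_2}\le C\eta s_a(t-t_2)+o(s).$$
By (14), $P_t\le P_{t_2}+o(s)$. So (13) holds up to time $T_0$.

Since $t_2\le T_0/2$ and $s/s_a=o(\eta T_0)=o(\vartheta/L)$, we obtain $\mu_{T_0}/\bar a_{T_0}\asymp\vartheta/L$. For $t\ge T_0$, the bound (14) becomes $Q_t\le C\eta d$.

*Step 3: times after $T_0$.* Add to the induction the bound $\mu_t/\bar a_t\ge c'\vartheta/L$, for a small constant $c'$. Put $\zeta=\eta d^{3/2}$. Since $k\ge3$, we have $\zeta\log d=o(\vartheta/L)$. At each time $u\ge T_0$ covered by the induction, and for every $x$,
$$|\langle w_u^\perp,\bar x\rangle|\le\sqrt{d+1}\,P_u=O(\zeta\bar a_u)=o(\mu_u).$$
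The neuron therefore has the same activation as $w_b^*$ wherever $\langle w_b^*,\bar x\rangle\ne0$, and
$$a_b^*\sigma(\langle w^{(u)},\bar x\rangle)=\mu_uh_b(x)+O(\zeta\bar a_u).\tag{15}$$
With $j_u=J_{u+1}-J_u=O(\eta)$, the update (1) becomes
$$\mu_{u+1}=\mu_u+j_u\bar a_u,\qquad \bar a_{u+1}=\bar a_u+j_u\mu_u+O(\eta\zeta\bar a_u).$$
Let $\Sigma=\bar a+\mu$ and $\varrho=(\bar a-\mu)/\Sigma$. Since $\eta\le\zeta$,
$$\log\Sigma_{u+1}=\log\Sigma_u+j_u+O(\eta\zeta),\qquad \varrho_{u+1}=e^{-2j_u}\varrho_u+O(\eta\zeta).$$

At balanced times, Proposition 4.1 and $\mathbb E|h_b|\le1$ give $\mathbb E[j_u\mid\mathcal F_u]\ge\eta\psi(\Gamma_u)(\lambda-\omega)\ge c\eta$. By Lemma E.1, $J_t-J_u\ge-C\eta\log^2d=-o(\vartheta/L)$ for all $u\in[T_0,t]$. Unrolling the two recursions over $O(\eta^{-1}\log d)$ steps gives
$$\Sigma_t=(1+o(1))s_a|G|e^{J_t},\qquad \varrho_t=e^{-2J_t}\varrho_{T_0}+o(\vartheta/L).$$

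By Step 2, $1-\varrho_{T_0}\asymp\vartheta/L$. Hence $-o(1)\le\varrho_t\le1-c\vartheta/L$, and
$$\frac{\mu_t}{\bar a_t}=\frac{1-\varrho_t}{1+\varrho_t}\in[c'\vartheta/L,\ 2].$$
Also $P_t/\mu_t\le C\eta dL/\vartheta=CLd/T\le\omega$. This closes the induction.

Finally, $\bar a_t\mu_t=\Sigma_t^2(1-\varrho_t^2)/4$ and $\varrho_t^2=e^{-4J_t}+o(\vartheta)$. Multiplying (15) at time $t$ by $\bar a_t$ gives the stated formula. ∎

**Proof of Theorem 4.3.** Use Lemma A.1 with $\nu=1/4$. By (2), Lemma A.2 and Proposition 4.1, each increment of $J_r$ before time $T$ has conditional mean $\eta(\lambda\psi_0+o(1))$. By Lemma E.1, the total fluctuation is at most $\eta\sqrt T\log d=o(\vartheta)$. Thus $J_{r,T}=(1+o(1))I_T\asymp\vartheta$. Summing Lemma D.1 over the neurons gives, for every $x$,
$$\chi(x)f_T(x)=\Gamma_T\Big[\frac1{m\lambda}\sum_rG_r^2\chi(x)h_{b_r}(x)+o(1)\Big]\ge\Big(\frac34-o(1)\Big)\Gamma_T.$$
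The distance from $w_r^{(T)}/\|w_r^{(T)}\|$ to $w_{b_r}^*$ is at most $P_T/\mu_T\le CL^{-5}d^{2-k}\le d^{2-k}$. By Lemma A.2, $|f_t|\le\Gamma^\dagger$ throughout. ∎

**Proof of Theorem 4.4.** Here $\vartheta=1$. In this proof, $C'$ denotes constants that depend only on $k,\rho,\ell,\Gamma_*$ and $\epsilon$. Let
$$E_t=ms_a^2e^{2I_t},\qquad D_t=\max_r|J_{r,t}-I_t|.$$
We have $\Gamma_t=\frac\lambda4E_t(1-e^{-4I_t})$ and $I_T=\lambda\psi_0+o(1)$. Hence $E_t\le C'\Gamma_t$ for $T\le t\le T_*$. The sequence $E_t$ grows by a factor of at least $e^{2\eta\lambda\psi(\Gamma_*)}$ per step, so
$$\max_{t\le T_*}E_t\le C',\qquad \eta\sum_{t<T_*}E_t\le C'.\tag{16}$$

Suppose $T_0\le t\le T_1$ and $D_t\le1$. Lemmas A.1 and D.1 give
$$\max_x|\chi(x)f_t(x)-\Gamma_t|\le C'E_t\big(\nu+D_t+o(1)\big).\tag{17}$$
By (2), (3) and Proposition 4.1, the increment of $J_r-I$ at time $t$ has conditional mean
$$\eta\,\mathbb E_x\big[\chi h_{b_r}\big(\psi(\chi f_t)-\psi(\Gamma_t)\big)\big].$$
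Its accumulated fluctuation is at most $\eta\sqrt{T_*}\log d=o(1)$, and $D_{T_0}=I_{T_0}=o(1)$. Since $\psi$ is Lipschitz, up to and including the first time that $D_t$ exceeds $1$ we have
$$D_t\le o(1)+C'\eta\sum_{u=T_0}^{t-1}E_u(\nu+D_u).$$
Gronwall's inequality and (16) give $D_t\le C'\nu+o(1)$.

Choose $\nu$ small in terms of $k,\rho,\ell,\Gamma_*$ and $\epsilon$. Lemma A.1 permits this at the stated width. Then $D_t$ never exceeds $1$, and the right side of (17) is at most $(C'\nu+o(1))E_t$ for all $t\in[T_0,T_1]$.

If $T_1<T_*$, this bound and $\psi(\Gamma_{T_1})\ge\psi(\Gamma_*)$ would make $T_1$ balanced, contrary to its definition. So $T_1=T_*$. For $t\ge T$ the same bound is at most $\epsilon\Gamma_t$, which is the claim. It also shows that $|f_t|\le\Gamma^\dagger$ throughout. ∎

## E Auxiliary Lemmas

**Lemma E.1.** *Let $p_t$ be an $\mathcal F_t$-measurable vector with $\|p_t\|\le B$, where $B$ is deterministic. Let $Y_t$ be $\mathcal F_{t+1}$-measurable with $|Y_t|\le C$, and put $Z_t=Y_t\langle p_t,\bar x_t\rangle$. For fixed $t_0$ and $N$, with probability at least $1-2e^{-c\log^2d}$,*
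$$\Big|\sum_{t=t_0}^{t_0+N-1}\big(Z_t-\mathbb E[Z_t\mid\mathcal F_t]\big)\Big|\le B\sqrt N\log d.$$

*Proof.* Given $\mathcal F_t$, the variable $\langle p_t,\bar x_t\rangle$ has subgaussian norm $O(B)$. Multiplying by a bounded variable and centering preserve this bound. Each centered term therefore has conditional moment generating function at most $e^{Cu^2B^2}$ at argument $u$. Iterating this estimate and applying Chernoff's bound proves the lemma. ∎

We apply Lemma E.1 simultaneously to polynomially many sequences and to all windows in $[0,\bar T]$, by a union bound. When the bounds on $p_t$ or $Y_t$ are known only up to a stopping time, we set the later terms to zero.

**Lemma E.2 (Esseen, 1966).** *There is an absolute constant $C$ such that, for every real random variable $W$, every $\Xi>0$ and every interval $\mathcal I$ of length $1/\Xi$,*
$$\mathbb P(W\in\mathcal I)\le\frac C\Xi\int_0^\Xi\big|\mathbb E\,e^{i\xi W}\big|\,d\xi.$$
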